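\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Ca}{\mathrm{Ca}}
\newcommand{\as}{\mathfrak a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\allowdisplaybreaks
\title{Sensitivity of two-phase Navier-Stokes flow to the insertion of small drops and Taylor's law for dilute emulsions}
\author{Claude}
\date{Autonomous unpublished manuscript}
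\begin{document}
\maketitle

\begin{abstract}
We determine the first-order response of the two-phase Navier-Stokes equations with surface tension in $\R^3$ to the insertion of small drops into a smooth one-phase flow. The drops start as balls of equal radius $r$. Their number $N$ and their arrangement are arbitrary, provided that most of them are many radii apart. The capillary number is assumed to be small, but bounded below in terms of the initial crowding of the drops. We show that every varifold solution, even if drops break up or merge, is then described to first order in the total drop volume by a linear sensitivity equation with a measure-valued phase indicator. The error bound is algebraic, with a constant independent of $N$. The equation contains Taylor's effective viscosity of an emulsion and, for weak flows, Oldroyd's viscoelastic law. For fixed surface tension the result covers $N=o(r^{-3/2})$ evenly spaced drops. If the surface tension is scaled with $r$, then $N$ is unrestricted. For a single drop we obtain the topological derivative of tracking functionals.
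\end{abstract}

{\bf Keywords.} two-phase flow, surface tension, volume of fluid, varifold solution, effective viscosity, emulsion, topological derivative

\section{Introduction}
Let two immiscible incompressible fluids with densities $\rho_1,\rho_2>0$ and viscosities $\mu_1,\mu_2>0$ occupy the sets $\Omega_1(t),\Omega_2(t)\subset\R^3$. Let $\Gamma(t)$ be their interface, $\nu$ its normal pointing into $\Omega_2(t)$, $\kappa=-\Div_\Gamma\nu$ its curvature and $[\,\cdot\,]$ the jump in the direction of $\nu$. With the phase indicator $\alpha(t)=1_{\Omega_1(t)}$ we put
\[
\rho=\rho(\alpha)=\alpha\rho_1+(1-\alpha)\rho_2,\qquad
\mu=\mu(\alpha)=\alpha\mu_1+(1-\alpha)\mu_2,\qquad \lambda=\mu_1/\mu_2,
\]
and $e(u)=\frac12(Du+Du^\top)$. For a surface tension $\sigma>0$ and a force $c$ the motion is governed by
\begin{equation}\label{P}
\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\mu\Delta u+\nabla q=c,\quad \Div u&=0&&\text{in }\R^3\setminus\Gamma(t),\\
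-[(2\mu e(u)-qI)\nu]=\sigma\kappa\nu,\quad [u]&=0&&\text{on }\Gamma(t),\\
\partial_t\alpha+\Div(u\alpha)&=0&&\text{in }\R^3,\\
u(0)=u_0,\quad\alpha(0)&=\alpha_0.
\end{aligned}
\end{equation}

Building on \cite{PS}, Diehl, Haubner, Ulbrich and Ulbrich \cite{DHUU} proved for small data that the solution is differentiable with respect to $u_0$ and $c$. They also justified a sensitivity equation of Volume-of-Fluid (VoF) type, in which the variation $\delta\alpha$ of the phase indicator is a measure carried by the interface. The transport equation for $\delta\alpha$ can be solved for any initial measure, and a VoF method can place a little of fluid~1 anywhere in fluid~2. We ask which sensitivity belongs to such a direction. Since $\alpha$ only takes the values $0$ and $1$, a measure in the bulk has to be realized by small drops. For a Dirac mass the question asks for a topological derivative. For a diffuse measure it asks for the effective behavior of a dilute emulsion.

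The expected answer is classical. Assuming that the drops stay spherical and do not interact, Taylor \cite{Taylor} found at volume fraction $\phi$ the viscosity
\begin{equation}\label{kT}
\mu_2(1+k_T\phi),\qquad k_T=\frac{5\lambda+2}{2\lambda+2}.
\end{equation}
Oldroyd \cite{Oldroyd} included small deformations and found a viscoelastic law, see also \cite{FA}. On the rigorous side, periodic arrays of spherical drops in Stokes flow are homogenized in \cite{LV}, and a Brinkman term for drops of critical size is derived in \cite{NV}. The Stokes velocity in the presence of small drops of given shape is expanded in \cite{ACH,BMT}. For rigid particles, \eqref{kT} becomes Einstein's formula, which has been proved for given particle positions under weak assumptions \cite{DG,GH,HW,NS}. Moving rigid particles are treated by H\"ofer and Schubert \cite{HS} and by Duerinckx \cite{Duerinckx}. These two works neglect inertia, assume initial distances of order $N^{-1/3}$ between all $N$ particles, and need $\phi\log N\ll1$ to propagate this separation. We know of no derivation of \eqref{kT} from the evolution problem \eqref{P} for a general arrangement of drops.

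We give such a derivation. Fix a smooth flow $U$ of fluid~2 on a finite time interval, which need not be small, and insert $N$ balls of radius $r$ and total volume $\phi$. Suppose that all but a fraction $\beta$ of the centers have no other center within distance $Kr\le1$, and put $\varepsilon=\beta+K^{-2}$ and $\tau=\mu_2r/\sigma$. For $\varepsilon\ll\tau\ll1$ we prove, in the sense of distributions,
\[
u=U+\delta u+O\bigl(\phi\,(\tau^{1/3}+\varepsilon/\tau)\bigr),
\]
where $\delta u$ solves the linearized equations with Taylor's viscosity. The constant is independent of $N$, $r$ and $\sigma$. The estimate holds for all varifold solutions, which exist globally and allow changes of topology. Nothing is assumed about shapes or distances at positive times. Theorem~\ref{thm:main} also records the dependence on the size of $U$, and this yields Oldroyd's law for weak flows with $\tau\sim1$. We do not treat base flows that already have an interface, and we do not know whether the lower bound on $\tau$ can be removed.

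The main difficulty is that the surface energy, of order $\phi/\tau$, is much larger than the effect to be computed. We use a relative energy and correct the test functions near each drop, in the spirit of Tartar \cite{Tartar}. The capillary term is then estimated by a calibration of the kind used by Fischer and Hensel \cite{FH}, combined with the isoperimetric inequality of Fusco and Julin \cite{FJ}. The corrections require separated drops. As in the estimates for Sobolev flows in \cite{CDL}, we control most trajectories instead of all. A drop can leave its own neighborhood only by dissipating an energy of order $K^2r^3$. Afterwards it can release or extract at most an energy of order $r^3/\tau$. For $K^{-2}\ll\tau$ the first amount dominates, and the estimate closes.

Section~\ref{sec:2} introduces the solution concept and the sensitivity equation and states the main theorem. Section~\ref{sec:3} contains its proof. We study a single drop in \ref{sec:31}, follow the drops in time in \ref{sec:32}, construct the test functions in \ref{sec:33} and conclude in \ref{sec:34}. Section~\ref{sec:4} derives the laws of Taylor and Oldroyd and the expansion of objective functionals.

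\section{Volume-of-Fluid type formulation and sensitivity equation}\label{sec:2}
Let $J=(0,T)$. Function spaces and spatial integrals refer to $\R^3$ unless stated otherwise, and $H^k_{\rm div}$ consists of the divergence-free fields in $H^k$. We write $B_s(x)$ for open balls, $B_s=B_s(0)$, $B=B_1$, and $\Sym$ for the symmetric trace-free matrices. The space of test functions is $\cT=H^1(J;H^3_{\rm div})$, and $D_t=\partial_t+u\cdot\nabla$.

\subsection{Varifold solutions}
For a finite nonnegative measure $V_t$ on $\R^3\times S^2$ let $|V_t|$ be its projection to $\R^3$ and $\|V_t\|$ its mass. For divergence-free $\psi$ we set
\[
\cV_t(\psi)=\int(I-n\otimes n):D\psi\,dV_t(x,n)=-\int n\cdot e(\psi)n\,dV_t(x,n).
\]
The following concept goes back to Abels \cite{Abels}, see \cite{FH} for different densities.

\begin{definition}
A varifold solution of \eqref{P} consists of $u\in L^\infty(J;L^2)\cap L^2(J;H^1_{\rm div})$, a function $\alpha\in C(\bar J;L^1)$ with values in $\{0,1\}$, and a bounded weak$^*$ measurable family $(V_t)_{t\in J}$. The function $\alpha$ solves the transport equation in \eqref{P} in distributions with $\alpha(0)=\alpha_0$. For all $Y\in C_c^1(\R^3;\R^3)$, all $\psi\in\cT$ and almost all $t$,
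\begin{gather}
\int n\cdot Y\,dV_t=\int\alpha(t)\Div Y,\label{comp}\\
\int(\rho u\cdot\psi)(t)-\int\rho(\alpha_0)u_0\cdot\psi(0)
=\int_0^t\!\!\int\bigl(\rho u\cdot D_t\psi-2\mu e(u):e(\psi)+c\cdot\psi\bigr)-\sigma\!\int_0^t\!\cV_s(\psi)\,ds,\label{mom}\\
\int\frac{\rho|u|^2}2(t)+\sigma\|V_t\|+\int_0^t\!\!\int2\mu|e(u)|^2
\le\int\frac{\rho(\alpha_0)|u_0|^2}2+\sigma\Per(\Omega_1(0))+\int_0^t\!\!\int c\cdot u.\label{energy}
\end{gather}
\end{definition}

Classical solutions of finite energy are varifold solutions. Existence for equal densities is shown in \cite{Abels}. We include the standard Galerkin argument to cover all densities.

\begin{proposition}
Let $\Omega_1(0)$ be a finite union of disjoint balls, $u_0\in H^0_{\rm div}$ and $c\in C(\bar J;L^2)$. Then a varifold solution exists.
\end{proposition}
\begin{proof}
Choose linearly independent fields $\psi_k\in C_c^\infty$ whose span is dense in $H^3_{\rm div}$. Let $u^j(t)$ lie in the span of $\psi_1,\dots,\psi_j$, with $u^j(0)\to u_0$ in $L^2$. Transport the balls by the flow of $u^j$, and let $\alpha^j$ and $V^j$ be their indicator and oriented surface measure. We impose \eqref{mom} for $\psi_1,\dots,\psi_j$. After pulling the integrals back to the initial balls, this is a locally Lipschitz differential equation for the coefficients of $u^j$ and the $C^1$ flow map. Its solution satisfies the energy identity and therefore exists on $\bar J$.

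The functions $\alpha^j$ are bounded in $L^\infty(J;BV)\cap W^{1,\infty}(J;H^{-1})$ and have bounded first moments. Along a subsequence, $\alpha^j\to\alpha$ in $C(\bar J;L^1)$, and $u^j,V^j$ have weak$^*$ limits $u,V$. In particular $(\alpha^j-\alpha)u^j\to0$ in $L^2(J;L^2)$. Let $\mathbb P$ be the Leray projection. The functions $t\mapsto\int\rho(\alpha^j)u^j\cdot\psi_k$ are equicontinuous, so we may assume that $\mathbb P(\rho(\alpha^j)u^j)(t)$ converges weakly in $L^2$ for every $t$. The operators $\mathbb P\rho(\alpha(t))$ are uniformly coercive on $H^0_{\rm div}$. Hence, for a further subsequence, $u^j(t)\rightharpoonup u(t)$ for almost all $t$. With the bound in $L^2(J;H^1)$, Friedrichs' lemma gives $u^j\to u$ in $L^2(J;L^2_{\rm loc})$. We can now pass to the limit, using lower semicontinuity in \eqref{energy}, and extend \eqref{mom} to $\cT$ by density.
\end{proof}

\subsection{The sensitivity equation}
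Let $c\in C(\bar J;L^2)$ and let the base flow $U$ satisfy, with $\dot U=\partial_tU+U\cdot\nabla U$ and some $a>0$,
\begin{equation}\label{base}
\rho_2\dot U-\mu_2\Delta U+\nabla q_U=c,\quad\Div U=0,\qquad
\|U\|_{C(\bar J;H^7)}+\|U\|_{C^1(\bar J;H^5)}\le a.
\end{equation}
Its flow map is denoted by $X(t;x)$. For disjoint balls $B_r(x_1^0),\dots,B_r(x_N^0)$ we consider the data
\begin{equation}\label{data}
u_0=U(0),\qquad\alpha_0=\sum_{i=1}^N1_{B_r(x_i^0)},
\end{equation}
and we set $X_i(t)=X(t;x_i^0)$. Choose $K\ge1$ with $\ell:=Kr\le1$, and let $I_0$ be the set of all $i$ such that $|x_i^0-x_j^0|\ge\ell$ for every $j\ne i$. The parameters of the problem are
\[
\phi=N|B_r|,\quad\beta=1-\frac{\#I_0}N,\quad\varepsilon=\beta+K^{-2},\quad\tau=\frac{\mu_2r}\sigma,\quad\Ca=a\tau.
\]
Thus $\phi$ is the volume fraction if the drops are spread over a unit volume, $\varepsilon$ measures their crowding, and $\Ca$ is the capillary number. We further define
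\[
k_0=\frac{5(\lambda-1)}{2\lambda+3},\qquad
k_1=\frac{19\lambda+16}{2(\lambda+1)(2\lambda+3)},\qquad
\tau_*=\frac{(2\lambda+3)(19\lambda+16)}{40(\lambda+1)}\,\tau,
\]
and note that $k_0+k_1=k_T$. The sensitivity equation is
\begin{equation}\label{sens}
\begin{gathered}
\partial_t\delta\alpha+\Div(U\delta\alpha)=0,\qquad
\tau_*(\partial_t+U\cdot\nabla)Z+Z=e(U),\qquad\Div\delta u=0,\\
\begin{aligned}
&\rho_2(\partial_t\delta u+U\cdot\nabla\delta u+\delta u\cdot\nabla U)-\mu_2\Delta\delta u+\nabla\delta q\\
&\qquad=\Div\bigl(2\mu_2(k_0e(U)+k_1Z)\,\delta\alpha\bigr)-(\rho_1-\rho_2)\dot U\,\delta\alpha,
\end{aligned}
\end{gathered}
\end{equation}
with $\delta u(0)=0$, $Z(0)=0$ and $\delta\alpha(0)=|B_r|\sum_i\delta_{x_i^0}$. Hence $\delta\alpha(t)=|B_r|\sum_i\delta_{X_i(t)}$.

We define $\delta u$ by transposition. For $g\in C(\bar J;H^5)$ the usual energy estimates give a unique solution $\Phi\in C(\bar J;H^5_{\rm div})\cap C^1(\bar J;H^3)$ of the adjoint equation
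\begin{equation}\label{adj}
-\rho_2(\partial_t\Phi+U\cdot\nabla\Phi-DU^\top\Phi)-\mu_2\Delta\Phi+\nabla\pi=g,\qquad\Phi(T)=0.
\end{equation}
Its norm is at most $C\|g\|_{C(\bar J;H^5)}$, uniformly for bounded $a$. Then
\begin{equation}\label{transp}
\langle\delta u,g\rangle=-\int_J\int\Bigl(2\mu_2(k_0e(U)+k_1Z):e(\Phi)+(\rho_1-\rho_2)\dot U\cdot\Phi\Bigr)\,d\delta\alpha(t)\,dt.
\end{equation}
The natural size of $\delta u$ is $a\phi$.

\begin{theorem}\label{thm:main}
For $T,C_*>0$ there are $c_0,C>0$, depending only on $T,C_*$ and $\rho_1,\rho_2,\mu_1,\mu_2$, with the following property. Assume \eqref{base}, \eqref{data} and
\begin{equation}\label{regime}
a\le C_*,\qquad\tau\le C_*,\qquad\varepsilon\le c_0a^2\tau,
\end{equation}
and put $\eta=\Ca^{1/3}+\varepsilon/\Ca$. Then every varifold solution satisfies
\begin{equation}\label{main1}
\Bigl|\int_J\int(u-U)\cdot g-\langle\delta u,g\rangle\Bigr|\le Ca\phi\,\eta\,\|g\|_{C(\bar J;H^5)}\qquad\forall\,g\in C(\bar J;H^5).
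\end{equation}
Moreover, for almost all $t$ and all $f\in W^{1,\infty}$,
\begin{gather}
\Bigl|\int\alpha(t)f-\int f\,d\delta\alpha(t)\Bigr|\le C\phi\,\eta\,\|f\|_{W^{1,\infty}},\label{main2}\\
\|u(t)-U(t)\|_{L^2}^2\le Ca\phi\,\eta,\qquad
\Bigl|\frac{\|V_t\|}{4\pi r^2N}-1\Bigr|\le C\,\Ca\,\eta.\label{main3}
\end{gather}
\end{theorem}

\section{Justification of the sensitivity equation}\label{sec:3}
The constants in $\lesssim$ and $O(\cdot)$ depend only on $T,C_*,\rho_1,\rho_2,\mu_1,\mu_2$. The constant $c_0\le1$ is chosen last. Since $K^{-2}\le c_0C_*^3$, we may assume that $K$ is large. We fix a smooth $\vartheta:\R\to[0,1]$ with $\vartheta=1$ on $(-\infty,\frac12]$ and $\vartheta=0$ on $[1,\infty)$.

\subsection{Results for a single drop}\label{sec:31}
In this subsection the radius is $1$. We write $s=|y|$ and $\varpi(y)=\min\{1,|s-1|\}$. Fix radial, nonnegative and radially nonincreasing functions $\Psi,\omega\in C_c^\infty(B_2)$ with $\Psi=4-s^2$ and $\omega=1$ on $B_{3/2}$. For $|E|=|B|$ we define the asymmetry
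\[
\as(E)=\int_B\Psi-\max_{z\in\R^3}\int_E\Psi(y-z)\,dy,
\]
and we call a maximizer a center of $E$.

\begin{lemma}\label{lem:asym}
Let $|E|=|B|$ and let $z$ be a center of $E$. Then
\begin{equation}\label{asym}
|E\triangle B_1(z)|^2\lesssim\int_{E\triangle B_1(z)}\varpi(y-z)\,dy\lesssim\as(E)\lesssim\Per(E)-4\pi.
\end{equation}
There is $\as_*>0$ such that for $\as(E)<2\as_*$ the center is unique, $|E\cap B_1(z)|\ge\frac34|B|$, and $\int_E\nabla^2\Psi(y-z')\,dy\le-|B|I$ whenever $|z'-z|\le\frac12$.
\end{lemma}
\begin{proof}
The first inequality follows from $|\{\varpi\le h\}|\lesssim h$ for $h<1$. Since $|E|=|B|$, we have for every $z'$
\[
\int_B\Psi-\int_E\Psi(y-z')\,dy=\int_{E\triangle B_1(z')}|\Psi(y-z')-3|\,dy,
\]
and $|\Psi-3|$ is comparable to $\varpi$. This gives the second inequality. By \cite[(1.7), (3.1), (3.2)]{FJ} there is a point $z'$ with
\[
\Per(E)-2\int_E|y-z'|^{-1}dy\le C(\Per(E)-4\pi).
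\]
As $\Per(E)\ge4\pi=2\int_B|y|^{-1}dy$, the left side is at least $2\int_{E\triangle B_1(z')}\bigl|1-|y-z'|^{-1}\bigr|\,dy$. The third inequality now follows from $2|1-1/s|\ge\varpi$.

For $|z'-z|\le\frac12$ we have $\int_E\nabla^2\Psi(y-z')\,dy=-2|B|I+O(\as(E)^{1/2})$. If $\as(E)$ is small, any two centers are within distance $\frac12$ by \eqref{asym}. They coincide by strict concavity.
\end{proof}

For an $\Sym$-valued function $f(s)$ we use the divergence-free field
\[
W[f](y)=\tfrac13\curl\bigl((f(s)y)\times y\bigr)=\Bigl(f+\frac s3f'\Bigr)y-\frac{y\cdot f'y}{3s}\,y.
\]
It satisfies $y\cdot W[f]=y\cdot f(s)y$, and $W[M]=My$ for constant $M$. The next lemma linearizes the capillary term without assuming any regularity of the interface.

\begin{lemma}\label{lem:var}
Let $D>0$, let $V$ be a nonnegative measure on $\R^3\times S^2$ and let $E\subset B_2$. Assume that $\int n\cdot Y\,dV=\int_E\Div Y$ for all $Y\in C_c^1(B_2;\R^3)$ and
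\[
\|V\|\le4\pi+D,\qquad\int_{E\triangle B}\varpi+\bigl||E|-|B|\bigr|\le D.
\]
Let $\Sigma:\R^3\to\Sym$ be continuous with $|\Sigma|\le1$ and $\Sigma=H+e(\varrho)+e(W[f])$ on $B_2$. Here $H\in\Sym$ with $|H|\le1$, the field $\varrho$ is divergence-free with $\|\varrho\|_{C^2(B_2)}\le D^{1/2}$, and $W[f]$ is smooth with $f(1)=0$ and $\|f\|_{C^1([0,2])}\le1$. Then
\[
-\int n\cdot\Sigma n\,dV=4\int_E\omega\,y\cdot Hy\,dy+O(D).
\]
\end{lemma}
\begin{proof}
The claim is trivial for $D\ge1$, so let $D<1$. Put $\xi=\zeta(s)y/s$, where $\zeta\in C_c^\infty((\frac12,\frac32))$, $\zeta(1)=1$ and $0\le\zeta\le1-\varpi^2$. Then $\Div\xi=2+O(\varpi)$ and $\int_B\Div\xi=4\pi$. Therefore
\[
\int(1-n\cdot\xi)\,dV\le D+\int(1_B-1_E)\Div\xi\lesssim D.
\]
We have $|n-\xi|^2\le2(1-n\cdot\xi)$ and $\varpi^2\le1-|\xi|\le1-n\cdot\xi$, as well as $(n-\xi)\cdot\xi=(1-|\xi|^2)-(1-n\cdot\xi)$. Hence
\begin{equation}\label{tilt}
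\int\bigl(|n-\xi|^2+\varpi^2+|(n-\xi)\cdot\xi|\bigr)\,dV\lesssim D.
\end{equation}
It follows that $-\int n\cdot\Sigma n\,dV=\mathcal I(\Sigma)+O(D)$, where $\mathcal I(\Sigma)=\int(\xi\cdot\Sigma\xi-2\xi\cdot\Sigma n)\,dV$. We treat the three parts of $\Sigma$ separately.

Let $\psi=Hy$ or $\psi=\varrho$, and put $Y=(\xi\cdot e(\psi)\xi)\xi-2e(\psi)\xi$. Then $\mathcal I(e(\psi))=\int n\cdot Y\,dV+O(D)$. Moreover,
\[
\int_B\Div Y=-\int_{\partial B}n\cdot e(\psi)n=\int_{\partial B}\Div_{\partial B}\psi=2\int_{\partial B}\psi\cdot n=0.
\]
Thus $\mathcal I(e(\psi))=\int(1_E-1_B)\Div Y+O(D)$. For $\psi=\varrho$ this is $O(D)$, because $|E\triangle B|\lesssim D^{1/2}$. For $\psi=Hy$ we use $D\xi=I-y\otimes y$ on $\partial B$ to find $\Div Y=4\omega\,y\cdot Hy+O(\varpi)$. Since $\int_By\cdot Hy=0$, this gives the main term.

Finally let $\psi=W[f]$. As $D\xi$ is symmetric and $\Div\psi=0$,
\begin{align*}
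2\xi\cdot e(\psi)n&=n\cdot\bigl(\curl(\psi\times\xi)-\psi\Div\xi+\nabla(\xi\cdot\psi)\bigr),\\
\xi\cdot e(\psi)\xi&=\xi\cdot\nabla(\xi\cdot\psi)-\tfrac12\psi\cdot\nabla|\xi|^2.
\end{align*}
The curl term has integral zero, and $\psi$ is tangent to $\partial B$. Hence
\[
\mathcal I(e(\psi))=\int(1_E-1_B)\,\psi\cdot\nabla\Div\xi-\int\Bigl((n-\xi)\cdot\nabla(\xi\cdot\psi)+\tfrac12\psi\cdot\nabla|\xi|^2\Bigr)dV.
\]
From $f=O(\varpi)$ and $\zeta'=O(\varpi)$ we get $\psi\cdot\nabla\Div\xi=O(\varpi)$ and $\psi\cdot\nabla|\xi|^2=O(\varpi^2)$. Also $\nabla(\xi\cdot\psi)=s^{-1}(y\cdot f'y)\,\xi+O(\varpi)$. By \eqref{tilt}, $\mathcal I(e(\psi))=O(D)$.
\end{proof}

The rate at which a field $z$ deforms the ball is measured by $\cN(z)\in\Sym$, where
\[
\cN(z):M=\frac5{|B|}\int_Bz\cdot My\,dy\qquad\forall\,M\in\Sym.
\]
If $\Div z=0$, the right side equals $\frac5{2|B|}\int_{\partial B}(n\cdot Mn)\,z\cdot n$. The map $\cN$ vanishes on rigid motions, $\cN(My)=M$, and $|\cN(z)|\lesssim\|Dz\|_{L^2(B)}$. With $A,Z\in\Sym$ we always associate
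\begin{equation}\label{HS}
H=\frac{5(A-Z)}{2\lambda+3},\qquad S=\frac{19\lambda+16}{2(\lambda+1)}\,Z.
\end{equation}
We now truncate the classical Stokes flow around a sphere \cite{Oldroyd,Taylor} with strain $A$, deformation rate $H$ and normal stress jump $\mu_2\,n\cdot Sn$.

\begin{lemma}\label{lem:cell}
For $R\ge4$ there is a linear map $(A,Z)\mapsto f_{A,Z}$ such that $W=W_{A,Z}:=W[f_{A,Z}]$ is smooth and vanishes outside $B_R$. For $|A|+|Z|\le1$ it satisfies, uniformly in $R$,
\begin{gather}
f_{A,Z}(1)=H-A,\quad\|f_{A,Z}\|_{C^1}\lesssim1,\quad|W|+(1+s)|DW|\lesssim(1+s)^{-2},\label{W1}\\
\cN(W)=H-A,\qquad A+\frac1{|B|}\int_Be(W)=H+\frac{3Z}{5(\lambda+1)}.\label{W2}
\end{gather}
Moreover, for divergence-free $z\in H^1(B_R)$,
\begin{equation}\label{W3}
\begin{split}
&\int2\mu(1_B)e(W):e(z)+2(\mu_1-\mu_2)\int_BA:e(z)\\
&\qquad=-\tfrac25\mu_2|B|\,S:\cN(z)+O\bigl(R^{-3/2}\|Dz\|_{L^2(B_R)}\bigr).
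\end{split}
\end{equation}
\end{lemma}
\begin{proof}
For $M\in\Sym$ and $j=0,2,-3,-5$, the field $W[s^jM]$ solves the Stokes equations with viscosity $1$ for $s>0$. The respective pressures are $0$, $7y\cdot My$, $2s^{-5}y\cdot My$ and $0$. The traction on $\partial B$ is $t_j(Mn-(n\cdot Mn)n)+n_j(n\cdot Mn)n$, where
\[
(t_0,t_2,t_{-3},t_{-5})=(2,\tfrac{16}3,2,\tfrac{16}3),\qquad(n_0,n_2,n_{-3},n_{-5})=(2,-1,-6,-8).
\]
Put $M_2=\frac{3Z}{2(\lambda+1)}$, $M_3=-k_0A-k_1Z$, $M_5=H-A-M_3$ and
\[
F_-=H+(s^2-1)M_2,\qquad F_+=A+s^{-3}M_3+s^{-5}M_5.
\]
Then $F_\pm(1)=H$, and
\begin{gather*}
2M_2=-3M_3-5M_5,\qquad\lambda(2H+\tfrac{10}3M_2)=2H+\tfrac{10}3M_5,\\
(2A-6M_3-8M_5)-\lambda(2H-3M_2)=S.
\end{gather*}
By linearity it suffices to check these identities for $Z=0$ and $Z=A$. Let $F=F_-$ for $s<1$ and $F=F_+$ for $s>1$. The identities say that $F$ is $C^1$ and that the traction of $W[F]$, with viscosity $\mu(1_B)$ and the corresponding pressure $p$, jumps by $\mu_2(n\cdot Sn)n$. With $\gamma=\vartheta(R^3(s-1))$ we define
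\[
f_{A,Z}=\vartheta(s/R)\bigl(\gamma F_-+(1-\gamma)F_+-A\bigr).
\]
Since $F_+-F_-$ vanishes to second order at $s=1$, we obtain \eqref{W1}. The mean of $e(W[F_-])$ over $B$ is $F_-(1)+\frac15F_-'(1)$, and \eqref{W2} follows.

The field $W^0=W[\vartheta(s/R)(F-A)]$ satisfies $\|DW-DW^0\|_{L^2}\lesssim R^{-3/2}$. The tensor
\[
2\mu(1_B)e(W^0)+2(\mu_1-\mu_2)1_BA-\vartheta(s/R)\,pI
\]
vanishes outside $B_R$. Its divergence is the surface force $\mu_2(n\cdot Sn)n$ on $\partial B$ plus an odd function of size $O(R^{-4})$ supported in $\{R/2\le s\le R\}$. We test with $z$. The odd function has mean zero, so Poincar\'e's inequality on $B_R$ gives \eqref{W3}.
\end{proof}

\subsection{Tracking of the drops}\label{sec:32}
Fix a varifold solution and put
\[
v=u-U,\qquad\cG(t)=a+\phi^{-1/2}\|v(t)\|_{H^1}.
\]
By the theory of DiPerna and Lions \cite{DL}, bounded solutions of the transport equation with velocity $u\in L^2(J;H^1_{\rm div})$ exist, are unique and are renormalized. Hence $\alpha=\sum_i1_{E_i}$, where $1_{E_i}\in C(\bar J;L^1)$ is the solution with $E_i(0)=B_r(x_i^0)$, and $|E_i(t)|=|B_r|$. For bounded Lipschitz functions $f(t,x)$ we have
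\begin{equation}\label{reyn}
\frac d{dt}\int_{E_i(t)}f=\int_{E_i(t)}D_tf.
\end{equation}
The sets $E_i$ only label the fluid. They may touch each other and need not have finite perimeter. Let $\as_i(t)=\as(r^{-1}E_i(t))$. If $\as_i(t)<2\as_*$, let $r^{-1}x_i(t)$ be the center of $r^{-1}E_i(t)$.

Since $x_i$ is not always defined, we also use tracers. Let $v_\ell(t,y)$ be the mean of $v(t)$ over $B_\ell(y)$, and define
\begin{gather*}
y_i'=U(t,y_i)+v_\ell(t,y_i),\qquad y_i(0)=x_i^0,\\
G_i(t)=r^{-3/2}\|v(t)\|_{H^1(B_{2\ell}(y_i(t)))},\qquad\Lambda_i(t)=\int_0^tG_i.
\end{gather*}
With constants $c_1,c_2\in(0,\frac12]$ we introduce the active indices and their cells,
\[
I(t)=\{i\in I_0:\Lambda_i(t)<c_2K\},\qquad\cC_i(t)=B_{c_1\ell}(y_i(t)),
\]
and we take $R=c_1K/2$ in Lemma~\ref{lem:cell}. Finally we set
\[
m_i=K^{-2}(1+\Lambda_i^2)+r^{-3}\int_{\cC_i\setminus E_i}\alpha\quad\text{for }i\in I(t),\qquad m_i=1\quad\text{for }i\notin I(t).
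\]

\begin{lemma}\label{lem:track}
The constants $c_1,c_2$ can be chosen such that the following holds.
\begin{itemize}
\item[a)] The cells $\cC_i(t)$, $i\in I(t)$, are disjoint, and $N^{-1}\sum_{i\in I(t)}(a+G_i)^2\lesssim\cG^2$.
\item[b)] For $i\in I(t)$ we have $|E_i\setminus B_{c_1\ell/4}(y_i)|\lesssim r^3K^{-2}(1+\Lambda_i^2)$. If also $\as_i<2\as_*$, then $B_{Rr}(x_i)\subset\cC_i$ and $r^2+|x_i-X_i|^2\lesssim m_i$.
\item[c)] $m(t):=N^{-1}\sum_{i=1}^Nm_i(t)\lesssim\varepsilon\bigl(1+\int_0^t\cG^2\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) As long as $|y_i-y_j|\le\ell$, we have $|Dv_\ell|\lesssim K^{-3/2}G_i$ on the segment from $y_i$ to $y_j$. Thus
\[
|y_i'-y_j'|\lesssim(1+K^{-3/2}G_i)\,|y_i-y_j|.
\]
For $i\in I(t)$ we have $K^{-3/2}\Lambda_i(t)\le1$. Gronwall's lemma gives $|y_i(t)-y_j(t)|\ge2c_1\ell$ for all $j\ne i$, with $c_1$ independent of $c_2$. Hence the cells are disjoint and the balls $B_{2\ell}(y_i)$, $i\in I(t)$, have bounded overlap.

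b) The Sobolev-Poincar\'e inequality gives
\begin{equation}\label{SP}
\|v-v_\ell(y_i)\|_{L^6(B_\ell(y_i))}\lesssim r^{3/2}G_i.
\end{equation}
Let $p_i=r^{-5}\int_{E_i}\min\{|x-y_i|^2,\ell^2\}\,dx$. By \eqref{reyn}, \eqref{SP} and H\"older's inequality,
\[
p_i'=2r^{-5}\int_{E_i\cap B_\ell(y_i)}(x-y_i)\cdot(u-y_i')\,dx\lesssim p_i+p_i^{1/2}G_i.
\]
Therefore $p_i\lesssim1+\Lambda_i^2$, and Chebyshev's inequality yields the first claim. We fix $c_2$ so small that, for large $K$, the set in this claim has measure at most $\frac14|B_r|$.

If $\as_i<2\as_*$, the set $E_i\cap B_r(x_i)\cap B_{c_1\ell/4}(y_i)$ then has measure at least $\frac12|B_r|$. It follows that $|x_i-y_i|\le r+c_1\ell/4$, which gives the inclusion, and that $|x_i-y_i|\lesssim r(1+p_i^{1/2})$. Moreover, $|y_i-X_i|\lesssim\int_0^t|v_\ell(y_i)|\lesssim K^{-3/2}\Lambda_i$. As $r\le K^{-1}$, this proves b).

c) The sets $I(t)$ decrease in time. By a) and the Cauchy-Schwarz inequality,
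\[
\sum_{i\in I_0}\min\{\Lambda_i(t),c_2K\}^2\le T\int_0^t\sum_{i\in I(s)}G_i^2\,ds\lesssim N\int_0^t\cG^2.
\]
This bounds the terms $K^{-2}\Lambda_i^2$ in $m_i$. It also shows that there are at most $\beta N+CK^{-2}N\int_0^t\cG^2$ inactive indices. Since the cells are disjoint,
\[
\sum_{i\in I(t)}\int_{\cC_i\setminus E_i}\alpha\le\sum_{j\in I(t)}|E_j\setminus\cC_j|+\sum_{j\notin I(t)}|B_r|,
\]
and b) completes the proof.
\end{proof}

Coalescence can push the surface area below its initial value. The next lemma bounds this loss in terms of $m$. With a constant $C_0$ we define the defects
\[
d_i=r^{-2}|V_t|(\cC_i)-4\pi+C_0m_i\quad\text{for }i\in I(t),\qquad d_i=1\quad\text{for }i\notin I(t).
\]
We also put $d_0=r^{-2}|V_t|\bigl(\R^3\setminus\bigcup_{i\in I(t)}\cC_i\bigr)$ and $d=N^{-1}\sum_{i=0}^Nd_i$.

\begin{lemma}\label{lem:defect}
For sufficiently large $C_0$ and almost all $t$ we have $d_i\ge m_i\ge K^{-2}$ and $\as_i\lesssim d_i$ for $1\le i\le N$. Moreover,
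\begin{equation}\label{area}
d-Cm\le\frac{\|V_t\|}{r^2N}-4\pi\le d.
\end{equation}
\end{lemma}
\begin{proof}
The estimate \eqref{area} follows from the definitions. Since $\as_i$ is bounded, the other claims need proof only if $i\in I(t)$ and $m_i$ is small. By Lemma~\ref{lem:track}~b), fluid~1 has volume $O(r^3m_i)$ in $\cC_i\setminus B_{c_1\ell/2}(y_i)$. By \eqref{comp} we have $|\nabla\alpha(t)|\le|V_t|$. Slicing therefore gives a radius $h\in(c_1\ell/2,c_1\ell)$ such that $E=r^{-1}(\{\alpha(t)=1\}\cap B_h(y_i))$ satisfies
\[
\Per(E)\le r^{-2}|V_t|(\cC_i)+Cm_i,\qquad|E\triangle r^{-1}E_i|\lesssim m_i.
\]
Choose $b=1+O(m_i)$ with $|bE|=|B|$. As $\Psi$ is Lipschitz with compact support, $\as_i\le\as(bE)+Cm_i$. By \eqref{asym},
\[
0\le\as(bE)\lesssim\Per(E)-4\pi b^{-2}\le r^{-2}|V_t|(\cC_i)-4\pi+Cm_i.
\]
The claims follow for large $C_0$.
\end{proof}

We switch off drops that are inactive or far from round by the weights
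\[
\theta_i=\vartheta(\as_i/\as_*)\,\vartheta\bigl(\Lambda_i/(c_2K)\bigr)\quad\text{for }i\in I_0,\qquad\theta_i=0\quad\text{for }i\notin I_0.
\]
Lemma~\ref{lem:defect} shows that
\begin{equation}\label{bad}
\theta_i<1\quad\Longrightarrow\quad d_i\gtrsim1.
\end{equation}
Where $\theta_i>0$, we use the rescaled quantities
\[
\hat E_i=\frac{E_i-x_i}r,\qquad\hat u_i(y)=\frac{u(x_i+ry)-x_i'}r,\qquad\cN_i(z)=\cN\bigl(r^{-1}z(x_i+r\,\cdot)\bigr).
\]
We define the deformation $Q_i\in\Sym$ by
\[
Q_i:M=\frac5{2|B|}\int_{\hat E_i}\omega\,y\cdot My\,dy\qquad\forall\,M\in\Sym.
\]
Products with $\theta_i$ are set to zero where $\theta_i=0$.

\begin{lemma}\label{lem:motion}
We have $\theta_i\in H^1(J)$, and $x_i$ is locally Lipschitz on $\{\as_i<2\as_*\}$. Moreover $Q_i(0)=0$, and almost everywhere on $\{\theta_i>0\}$
\begin{gather}
|\theta_i'|+\|(1+|y|)^{-3}\hat u_i\|_{L^2(B_R)}\lesssim a+G_i,\label{uhat}\\
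|Q_i|\lesssim\min\{1,d_i^{1/2}\},\qquad|Q_i'-\cN_i(u)|\lesssim(a+G_i)\,d_i^{1/4}.\label{Qi}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{reyn} and $u\in L^\infty(J;L^2)$, the function $\int_{E_i(t)}\Psi((x-z)/r)\,dx$ and its $z$-derivatives are Lipschitz in $t$. Hence $\as_i$ is Lipschitz and $\theta_i\in H^1(J)$. The unique nondegenerate maximizer $x_i$ is locally Lipschitz. Differentiating $\int_{E_i}\nabla\Psi((x-x_i)/r)\,dx=0$ gives
\[
\int_{E_i}\nabla^2\Psi\Bigl(\frac{x-x_i}r\Bigr)(u-x_i')\,dx=0.
\]
With $\bar u=U(x_i)+v_\ell(y_i)$, Lemma~\ref{lem:asym} and \eqref{SP} yield
\[
|x_i'-\bar u|\lesssim r^{-3}\int_{B_{2r}(x_i)}|u-\bar u|\lesssim r(a+G_i).
\]
Thus $\hat u_i$ is the sum of a function bounded by $C(a+G_i)(1+|y|)$ and a function of norm $O(G_i)$ in $L^6(B_R)$. This proves the bound for $\hat u_i$. The bound for $\theta_i'$ follows from $\as_i'=-\int_{\hat E_i}\nabla\Psi\cdot\hat u_i$ and $\Lambda_i'=G_i$. Finally,
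\[
Q_i':M=\frac5{2|B|}\int_{\hat E_i}\nabla(\omega\,y\cdot My)\cdot\hat u_i\,dy.
\]
We replace $\hat E_i$ by $B$ here and in the definition of $Q_i$. Since $|\hat E_i\triangle B|\lesssim d_i^{1/2}$, we obtain \eqref{Qi}.
\end{proof}

\subsection{Corrected test functions}\label{sec:33}
Let $\Phi\in C(\bar J;H^5_{\rm div})\cap C^1(\bar J;H^3)$ and $Z_1,\dots,Z_N\in C^1(\bar J;\Sym)$ be arbitrary, with norms at most $b$. Put $A_i(t)=e(\Phi)(t,X_i(t))$, so that $\|A_i\|_{C^1}\lesssim b$, and let $H_i,S_i$ be given by \eqref{HS}. We define
\begin{align}
w(t,x)&=\sum_i\theta_i(t)\,r\,W_{A_i(t),Z_i(t)}\Bigl(\frac{x-x_i(t)}r\Bigr),\label{w}\\
\cB(z)&=\int\bigl(2\mu e(w)+2(\mu-\mu_2)e(\Phi)\bigr):e(z).\notag
\end{align}
The summands in \eqref{w} live in disjoint cells, and $w\in\cT$ by Lemma~\ref{lem:motion}. Let $I_1(t)=\{i:\theta_i=1\}$ and $\alpha^\circ=\sum_{i\in I_1}1_{B_r(x_i)}$. From \eqref{asym}, \eqref{bad} and Jensen's inequality we get
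\begin{equation}\label{round}
N-\#I_1\lesssim N\min\{1,d\},\qquad\|\alpha-\alpha^\circ\|_{L^1}\lesssim\phi\,d^{1/2}.
\end{equation}

\begin{proposition}\label{prop:w}
For almost all $t$ and all $z\in H^1_{\rm div}$ we have $|w|\lesssim br$, $|Dw|\lesssim b$ and
\begin{gather}
\|w\|_{L^2}+r\|Dw\|_{L^2}\lesssim br\phi^{1/2},\qquad\|D_tw\|_{L^2}\lesssim br\phi^{1/2}(1+\cG),\label{wa}\\
\int\alpha|z|\lesssim\phi^{1/2}d^{1/4}\|z\|_{H^1},\label{wb}\\
\cB(z)=-\tfrac25\mu_2|B_r|\sum_i\theta_iS_i:\cN_i(z)+O\bigl(b\phi^{1/2}d^{1/4}\|Dz\|_{L^2}\bigr),\label{wc}\\
\sigma\cV_t(\Phi+w)=\frac{8\mu_2|B_r|}{5\tau}\sum_i\theta_iH_i:Q_i+O(b\phi\,d/\tau),\label{wd}\\
\sum_i\theta_iS_i:\cN_i(u)=\frac d{dt}\sum_i\theta_iS_i:Q_i-\sum_i\theta_iS_i':Q_i+O(bN\,d^{1/4}\cG).\label{we}
\end{gather}
\end{proposition}
\begin{proof}
The bounds for $w$ and $Dw$ follow from \eqref{W1}. In the variable $y=(x-x_i)/r$, the $i$-th summand of $D_tw$ is
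\[
r\bigl(\theta_i'W_{A_i,Z_i}+\theta_iW_{A_i',Z_i'}+\theta_iDW_{A_i,Z_i}\hat u_i\bigr)(y).
\]
By \eqref{W1} and \eqref{uhat} its norm in $L^2(dx)$ is $O(br^{5/2}(1+G_i))$. Lemma~\ref{lem:track}~a) gives \eqref{wa}. The same lemma, \eqref{uhat}, \eqref{Qi} and the product rule give \eqref{we}.

For $i\in I_1$ the Sobolev inequality on $\cC_i$ shows
\[
\int_{B_r(x_i)}|z|\lesssim r^{5/2}\|z\|_{L^6(\cC_i)}\lesssim r^{3/2}K^{-1}\|z\|_{H^1(\cC_i)}.
\]
Summing and using \eqref{round} and $d\ge K^{-2}$, we obtain \eqref{wb}.

In $\cB(z)$ we replace $\alpha$ by $\alpha^\circ$, and on both sides of \eqref{wc} we omit the indices $i\notin I_1$. By \eqref{round} and $|\cN_i(z)|\lesssim r^{-3/2}\|Dz\|_{L^2(\cC_i)}$, these changes are within the stated error. For each $i\in I_1$ we then apply \eqref{W3}. The resulting errors add up to $O(bK^{-3/2}\phi^{1/2}\|Dz\|_{L^2})$, which proves \eqref{wc}.

By \eqref{bad}, the mass of $V_t$ outside $\bigcup_{i\in I_1}\cC_i$ is $O(r^2Nd)$. Since $\sigma r^2=\mu_2r^3/\tau$, this part contributes $O(b\phi d/\tau)$ to \eqref{wd}, and so do the indices $i\notin I_1$ on the right side. For $i\in I_1$ we restrict $V_t$ to $\cC_i$ and rescale it to the variable $y$. On $B_2$ we have
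\[
\Sigma(y):=e(\Phi+w)(x_i+ry)=H_i+e(\varrho)+e(W[f]),
\]
where $f=f_{A_i,Z_i}+A_i-H_i$ vanishes at $s=1$ and
\[
\varrho(y)=r^{-1}\bigl(\Phi(x_i+ry)-\Phi(x_i)\bigr)-D\Phi(X_i)y.
\]
Lemma~\ref{lem:track}~b) gives $\|\varrho\|_{C^2(B_2)}\lesssim b\,d_i^{1/2}$. The set $E=\{y\in B_2:\alpha(x_i+ry)=1\}$ differs from $\hat E_i\cap B_2$ by a set of measure at most $m_i$. Also $|\hat E_i\setminus B_2|\le\int_{\hat E_i\triangle B}\varpi\lesssim d_i$. Hence Lemma~\ref{lem:var} applies to $\Sigma/(Cb)$ with $D=Cd_i$. The cell therefore contributes $r^2\bigl(\frac85|B|H_i:Q_i+O(bd_i)\bigr)$ to $\cV_t(\Phi+w)$, and \eqref{wd} follows.
\end{proof}

\subsection{Relative energy and adjoint argument}\label{sec:34}
For $\psi\in H^1_{\rm div}$ let
\[
L(\psi)=\int\Bigl(\bigl(\rho\,DUv+(\rho-\rho_2)\dot U\bigr)\cdot\psi+\bigl(2\mu e(v)+2(\mu-\mu_2)e(U)\bigr):e(\psi)\Bigr).
\]
Since $D_tU=\dot U+DUv$, the equation \eqref{base} can be written as
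\begin{equation}\label{Leq}
\int\bigl(c\cdot\psi-2\mu e(u):e(\psi)\bigr)=\int\rho\,D_tU\cdot\psi-L(\psi).
\end{equation}
The transport equation for $\alpha$ gives
\begin{equation}\label{prod}
\frac d{dt}\int\rho\,\psi_1\cdot\psi_2=\int\rho\,D_t(\psi_1\cdot\psi_2)\qquad\forall\,\psi_1,\psi_2\in\cT.
\end{equation}

\begin{proposition}\label{prop:energy}
If $c_0$ is sufficiently small, then $\int_J\cG^2\lesssim a^2$, and for almost all $t$
\[
\phi^{-1}\|v(t)\|_{L^2}^2+d(t)/\tau\lesssim\min\{a^2,a\eta\},\qquad d(t)^{1/4}\lesssim\eta\lesssim1.
\]
\end{proposition}
\begin{proof}
We use \eqref{w} with $\Phi=U$ and $Z_i=A_i$. Then $H_i=0$ and $b\lesssim a$. Put $z=v-w$ and $\cH=\phi^{-1/2}\|z\|_{H^1}$. By \eqref{wa} we have $\cG\lesssim a+\cH$ and $\|z(0)\|_{L^2}^2\lesssim a^2r^2\phi$.

We subtract \eqref{mom} with $\psi=U+w$ from \eqref{energy} and add the identity \eqref{prod} for $\frac12\rho|U+w|^2$. Inserting \eqref{Leq} with $\psi=z$, we find
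\begin{equation}\label{rel}
\begin{split}
&\int\frac{\rho|z|^2}2(t)+\sigma\bigl(\|V_t\|-4\pi r^2N\bigr)+\int_0^t\!\!\int2\mu|e(z)|^2\le Ca^2r^2\phi\\
&\quad+\int_0^t\Bigl(\sigma\cV_s(U+w)-\cB(z)-\int z\cdot\bigl(\rho\,DUv+\rho D_tw+(\rho-\rho_2)\dot U\bigr)\Bigr)ds.
\end{split}
\end{equation}
By \eqref{wd}, $\sigma\cV_s(U+w)=O(a\phi d/\tau)$. Where $\theta_i>0$, Lemma~\ref{lem:track}~b) gives
\begin{equation}\label{NU}
\cN_i(U)=e(U)(t,X_i)+O(a\,d_i^{1/2}).
\end{equation}
Also $\cN_i(w)=-\theta_iA_i$ by \eqref{W2}. With \eqref{bad} we conclude that $\cN_i(z)=\cN_i(u)+O(a\,d_i^{1/2})$. Hence \eqref{wc}, \eqref{we} and \eqref{Qi} yield
\[
\phi^{-1}\Bigl|\int_0^t\cB(z)\Bigr|\lesssim a\,d(t)^{1/2}+\int_0^t\bigl(a\,d^{1/2}+a\,d^{1/4}(a+\cH)\bigr).
\]
The last integral in \eqref{rel} is estimated by \eqref{wa} and \eqref{wb}. On the left side we use \eqref{area} and $2\|e(z)\|_{L^2}^2=\|Dz\|_{L^2}^2$. For the bounded function
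\[
\mathcal E(t)=\phi^{-1}\|z(t)\|_{L^2}^2+d(t)/\tau+\int_0^t\cH^2
\]
we arrive at
\[
\mathcal E(t)\lesssim\frac{m(t)}\tau+a^2r^2+a\,d(t)^{1/2}
+\int_0^t\Bigl(\mathcal E+\mathcal E^{1/2}\cH+a\,d^{1/2}+a\,d^{1/4}(a+\cH)\Bigr).
\]
By Lemma~\ref{lem:track}~c) and \eqref{regime}, $m(t)/\tau\lesssim\varepsilon/\tau+c_0\int_0^t\cH^2$. The second term is absorbed on the left if $c_0$ is small. For $h\in(0,1)$, Young's inequality gives
\begin{gather*}
a\,d^{1/2}\le h\,d/\tau+a^2\tau/h,\qquad a^2d^{1/4}\le d/\tau+a^{8/3}\tau^{1/3},\\
(\mathcal E^{1/2}+a\,d^{1/4})\cH\le h\cH^2+(\mathcal E+a^2d^{1/2})/h.
\end{gather*}
We fix a small $h$ and use $r^2\le\varepsilon$ and $a,\tau\le C_*$. Gronwall's lemma then shows
\[
\mathcal E\lesssim\varepsilon/\tau+a^2\tau^{1/3}\lesssim\min\{a^2,a\eta\}.
\]
Together with \eqref{wa} this proves the bounds for $\cG$, $v$ and $d/\tau$. Finally, $d\lesssim\Ca\,\eta\le\eta^4$, and $\eta\lesssim1$ by \eqref{regime}.
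\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:energy}, \eqref{area} and $m\le d$ give \eqref{main3}. With \eqref{round} and Lemma~\ref{lem:track}~b) we also obtain \eqref{main2}.

For \eqref{main1} let $\|g\|_{C(\bar J;H^5)}=1$ and let $\Phi$ solve \eqref{adj}. We use \eqref{w} with $A_i=e(\Phi)(t,X_i)$ and
\begin{equation}\label{Zadj}
-\tau_*Z_i'+Z_i=A_i,\qquad Z_i(T)=0.
\end{equation}
Since $A_i(T)=0$, the derivative $Z_i'$ solves the same problem with right side $A_i'$. Hence $\|Z_i\|_{C^1}\le\|A_i\|_{C^1}$, and $b\lesssim1$ uniformly in $\tau$. By \eqref{HS}, the differential equation in \eqref{Zadj} is equivalent to
\begin{equation}\label{cancel}
S_i'+4H_i/\tau=0.
\end{equation}

The field $\psi=\Phi+w$ vanishes at $t=T$, and $u_0=U(0)$. From \eqref{mom}, \eqref{Leq} and \eqref{prod} we therefore get
\[
\int_J\Bigl(\int\rho v\cdot D_t\psi-L(\psi)-\sigma\cV_t(\psi)\Bigr)dt=0.
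\]
Inserting \eqref{adj} tested with $v$ gives
\begin{equation}\label{dual}
\begin{split}
\int_J\int v\cdot g={}&-\int_J\bigl(\cB(v)+\sigma\cV_t(\psi)\bigr)\,dt+\int_J\mathcal R\,dt\\
&-\int_J\int\alpha\bigl(2(\mu_1-\mu_2)e(U):e(\psi)+(\rho_1-\rho_2)\dot U\cdot\psi\bigr),
\end{split}
\end{equation}
where
\[
\mathcal R=\int(\rho-\rho_2)\,v\cdot(\partial_t\Phi+U\cdot\nabla\Phi-DU^\top\Phi)+\int\rho v\cdot(v\cdot\nabla\Phi+D_tw-DU^\top w).
\]
By \eqref{wa} and \eqref{wb},
\[
|\mathcal R|\lesssim\phi\,d^{1/4}\cG+\|v\|_{L^2}^2+r\phi^{1/2}(1+\cG)\|v\|_{L^2}.
\]
Since $r\le d^{1/2}\lesssim\eta$, Proposition~\ref{prop:energy} gives $\int_J|\mathcal R|\lesssim a\phi\eta$.

Write $A_i^U=e(U)(t,X_i)$. We apply \eqref{wc} to $\cB(v)$ and then use \eqref{NU} and \eqref{we}. There are no boundary terms in time, because $Q_i(0)=0$ and $S_i(T)=0$. Adding \eqref{wd}, we find
\[
-\int_J\bigl(\cB(v)+\sigma\cV_t(\psi)\bigr)
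=-\tfrac25\mu_2|B_r|\sum_i\int_J\theta_i\Bigl(S_i:A_i^U+\bigl(S_i'+\tfrac4\tau H_i\bigr):Q_i\Bigr)+O(a\phi\eta).
\]
By \eqref{cancel} the unknown deformations $Q_i$ drop out. By \eqref{round} we may then replace $\theta_i$ by $1$.

In the last integral of \eqref{dual} we replace $\alpha$ by $\alpha^\circ$, evaluate the smooth fields at $X_i$, and use \eqref{W2} and $|w|\lesssim r$. Then we restore the indices $i\notin I_1$. At each time these steps cost $O(a\phi\,d^{1/2})$. Altogether,
\[
\int_J\int v\cdot g=-|B_r|\sum_i\int_J\Bigl(2\mu_2A_i^U:P_i+(\rho_1-\rho_2)(\dot U\cdot\Phi)(t,X_i)\Bigr)dt+O(a\phi\eta),
\]
where, by \eqref{HS},
\[
P_i=\frac{S_i}5+(\lambda-1)\Bigl(H_i+\frac{3Z_i}{5(\lambda+1)}\Bigr)=k_0(A_i-Z_i)+k_TZ_i=k_0A_i+k_1Z_i.
\]
For the field $Z$ in \eqref{sens}, the function $Z_i^U=Z(t,X_i)$ satisfies $\tau_*(Z_i^U)'+Z_i^U=A_i^U$ and $Z_i^U(0)=0$. Integration by parts with \eqref{Zadj} gives $\int_JA_i^U:Z_i=\int_JZ_i^U:A_i$. The main term is thus equal to \eqref{transp}, and \eqref{main1} follows.
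\end{proof}

\section{Effective laws and application to optimization}\label{sec:4}
\subsection{The laws of Taylor and Oldroyd}
We consider sequences of data \eqref{data}, along which $N,r,\sigma$ and $K$ may vary, together with arbitrary varifold solutions.

\begin{corollary}\label{cor:laws}
Assume that $N^{-1}\sum_i\delta_{x_i^0}$ converges narrowly to a probability measure $\mathfrak m_0$.
\begin{itemize}
\item[a)] Let $U$ and $c$ be fixed, $\tau\to0$ and $\varepsilon/\tau\to0$. Let $\mathfrak m(t)$ be the image of $\mathfrak m_0$ under $X(t;\cdot)$. Then $\alpha/\phi\to\mathfrak m$ and $(u-U)/\phi\to u_1$ in distributions, where
\begin{equation}\label{taylor}
\begin{split}
&\rho_2(\partial_tu_1+U\cdot\nabla u_1+u_1\cdot\nabla U)-\mu_2\Delta u_1+\nabla q_1\\
&\qquad=\Div\bigl(2k_T\mu_2\,e(U)\,\mathfrak m\bigr)-(\rho_1-\rho_2)\dot U\,\mathfrak m.
\end{split}
\end{equation}
\item[b)] Let $\tau>0$ be fixed. Let $U=a\bar U$ satisfy \eqref{base}, with $\bar U$ fixed and $c$ chosen accordingly. If $a\to0$ and $\varepsilon/a^2\to0$, then $(u-U)/(a\phi)\to u_1$ in distributions, where
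\begin{gather*}
\rho_2\partial_tu_1-\mu_2\Delta u_1+\nabla q_1=\Div\bigl(2\mu_2(k_0e(\bar U)+k_1\bar Z)\,\mathfrak m_0\bigr)-(\rho_1-\rho_2)\partial_t\bar U\,\mathfrak m_0,\\
\tau_*\partial_t\bar Z+\bar Z=e(\bar U),\qquad\bar Z(0)=0.
\end{gather*}
\end{itemize}
In both cases $u_1$ is the divergence-free solution with zero initial value, defined by transposition.
\end{corollary}
\begin{proof}
In both cases \eqref{regime} eventually holds and $\eta\to0$. By Theorem~\ref{thm:main} it suffices to pass to the limit in \eqref{transp}. For a), integration along the flow gives
\begin{equation}\label{ZA}
\|Z(t)-e(U)(t)\|_{L^\infty}\lesssim a\,(e^{-t/\tau_*}+\tau).
\end{equation}
Replacing $Z$ by $e(U)$ therefore changes \eqref{transp} by $O(a\phi\tau)$. The remaining integrand is bounded and continuous, so narrow convergence applies. For b), the differences $X(t;x)-x$, $Z/a-\bar Z$ and $\dot U/a-\partial_t\bar U$ are uniformly $O(a)$. Also $\Phi$ differs by $O(a)$ in $C(\bar J;H^3)$ from the solution of \eqref{adj} with $U=0$.
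\end{proof}

Equation \eqref{taylor} is the linearization at $\phi=0$ of the Navier-Stokes equations with density $\rho_2+(\rho_1-\rho_2)\phi\mathfrak m$ and Taylor's viscosity $\mu_2(1+k_T\phi\mathfrak m)$. The stress in b) is Oldroyd's law to first order in $\phi$, with his relaxation time $\tau_*$.

\begin{remark}
The conditions $\tau\to0$ and $\varepsilon/\tau\to0$ in a) hold in the following situations.
\begin{itemize}
\item[i)] The centers have mutual distances at least a fixed multiple of $N^{-1/3}$, so that we can take $\varepsilon\sim\phi^{2/3}$, and $\phi^{2/3}\ll\tau\ll1$. For fixed $\sigma$ this means $r\to0$ and $Nr^{3/2}\to0$. For $\sigma=\mu_2r\phi^{-1/2}$ and $\phi\to0$ the error in \eqref{main1} is $O(\phi^{7/6})$, however large $N$ is.
\item[ii)] The disjoint balls are random, the probability of $|x_i^0-x_j^0|<h$ is $O(h^3)$ uniformly for $i\ne j$, and $\phi^{2/5}\ll\tau\ll1$. Indeed, $\beta$ has expectation $O(K^3\phi)$, and the choice $K=\phi^{-1/5}$ gives $\varepsilon/\tau\to0$ in probability.
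\end{itemize}
\end{remark}

\subsection{Objective functions and the topological derivative}
For $u_d\in C(\bar J;H^5)$ and $f\in C(\bar J;W^{1,\infty})$ consider
\[
\mathcal J(u,\alpha)=\int_J\int\Bigl(\tfrac12|u-u_d|^2+f\alpha\Bigr).
\]
Let $\Phi$ solve \eqref{adj} with $g=U-u_d$, and put
\[
\mathcal D(x)=\int_J\Bigl(f-(\rho_1-\rho_2)\dot U\cdot\Phi-\mu_2\frac{5\mu_1+2\mu_2}{\mu_1+\mu_2}\,e(U):e(\Phi)\Bigr)(t,X(t;x))\,dt.
\]

\begin{corollary}
Fix $U$, $a$, $u_d$ and $f$. Under the assumptions of Theorem~\ref{thm:main}, every varifold solution satisfies
\[
\mathcal J(u,\alpha)=\mathcal J(U,0)+|B_r|\sum_{i=1}^N\mathcal D(x_i^0)+O\bigl(\phi\,(\tau^{1/3}+\varepsilon/\tau)\bigr).
\]
In particular, for fixed $\sigma$ and a single drop $B_r(x)$ we have, uniformly in $x$ as $r\to0$,
\[
\mathcal J(u,\alpha)=\mathcal J(U,0)+|B_r|\,\mathcal D(x)+O(r^{10/3}).
\]
The constants here may depend on the fixed quantities.
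\end{corollary}
\begin{proof}
We have $\mathcal J(u,\alpha)-\mathcal J(U,0)=\int_J\int(v\cdot g+\frac12|v|^2+f\alpha)$. The first claim follows from \eqref{main1}--\eqref{main3} and \eqref{ZA}. For $N=1$ we take $K=1/r$. Then $\varepsilon=r^2$, and \eqref{regime} holds for small $r$.
\end{proof}

\begin{remark}
One adjoint solve for the one-phase flow thus gives the first-order effect of inserting drops at any positions. Formal differentiation of the VoF mixture rule $\mu(\alpha)$ at $\alpha=0$ would give the coefficient $\lambda-1$ in place of $k_T$. For equal viscosities it predicts no viscous effect, whereas $k_T=7/4$. Variations of the phase indicator in the bulk therefore need a constitutive law of their own. This does not affect the sensitivities in \cite{DHUU}, which are carried by an existing interface.
\end{remark}

\end{document}
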